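\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,algorithm}
\usepackage[textwidth=14cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hq}{\mathbb{H}}
\newcommand{\Mp}{\mathcal{M}_{*}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\q}[1]{\mathbf{#1}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title{Rank $2r-1$ Is the Threshold for Continuous Near-Optimal Pure Quaternion Approximation of Large Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
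A color image can be stored as a pure quaternion matrix. Song, Ding and Ng studied its best approximation by a pure quaternion matrix of rank $r$. We ask how well this problem can be solved when the output must depend continuously on the image. Let $r\geq2$, and let the matrices have at least $26r$ rows and columns. We prove that a continuous method with pure output of rank at most $R$ can stay within a constant factor of the optimal pure rank-$r$ error on all inputs if and only if $R\geq 2r-1$. Without the purity constraint, $R=r$ is enough. The lower bound also holds for methods with $K$ continuous branches when both dimensions are at least $26Kr$. The matching algorithm loses an absolute constant in the spectral norm and a factor $O(\sqrt r)$ in the Frobenius norm. For continuous methods and the same matrix sizes, the threshold is $2r$ if the error is compared with that of the truncated quaternion singular value decomposition. For $r\leq R<2\lfloor4r/5\rfloor$, the best worst-case bound on their relative error has the order of the square root of the optimal relative error.
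\end{abstract}

\section{Introduction}

The red, green and blue values of a pixel can be placed in the three imaginary parts of a quaternion. A color image then becomes a pure quaternion matrix, that is, one with zero real part. The quaternion singular value decomposition (QSVD) \cite{Zhang} gives its best approximation of rank $r$, but that approximation is usually not pure. Song, Ding and Ng \cite{SDN} therefore introduced the problem
\begin{equation}\label{pmain}
d_F(\q A)=\min\big\{\|\q A-\q Y\|_F:\ \rank(\q Y)\leq r,\ \re(\q Y)=0\big\}
\end{equation}
for a given pure $\q A\in\Hq^{m\times n}$. They require the rank to equal $r$. This has the same infimum, since a deficient rank can be raised by adding a small multiple of $\qi$ to a suitable entry. The purity constraint has since been used in color image inpainting \cite{CN}.

It is natural to want the approximation to vary continuously with the image, for example when the images are frames of a video. Without purity this requires no extra rank. Subtracting $\sigma_{r+1}$ from the first $r$ singular values and discarding the others is a continuous operation. It is optimal in the spectral norm, and within a factor $\sqrt{r+1}$ of optimal in the Frobenius norm.

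A 3-by-3 example shows what changes under the purity constraint. For small $t>0$, let
\[
\q A=\begin{pmatrix}\qi&0&0\\0&t^{-2}\qi&\qj\\0&\qk&0\end{pmatrix},\qquad
\q Y=\begin{pmatrix}\qi&0&t\qk\\0&t^{-2}\qi&\qj\\t\qj&\qk&0\end{pmatrix}.
\]
Then $\q Y$ is pure, has rank 2, and lies at Frobenius distance $\sqrt2\,t$ from $\q A$. However, every pure matrix with the block diagonal pattern of $\q A$ and at distance less than 1 from $\q A$ has rank 3. So a good approximation must couple the two blocks. We will see that in larger matrices no continuous rule can always choose such a coupling.

\subsection{The Contribution}

In \cite{SDN}, problem \eqref{pmain} is treated by alternating projections, using the theory of Lewis and Malick \cite{LM} and of Andersson and Carlsson \cite{AC}. The limit is shown to be nearly optimal for inputs in a neighborhood, of unspecified size, of a nontangential intersection point. A Douglas--Rachford initialization is proposed as a heuristic for other inputs. Song and Ng \cite{SN} gave a cheaper iteration with a similar local guarantee. Recently, Chen, He and Huang \cite{CHH} showed that near a clean intersection of two manifolds the limit map is a differentiable retraction. These results give accuracy and continuity locally.

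A global statement follows from \cite[Proposition 5.1]{SDN}: deleting the real part of a matrix of rank $r$ leaves a matrix of rank at most $4r$. Combined with the thresholding above, this is a continuous near-optimal method with output rank $4r$. We know of no earlier improvement of this rank for continuous methods, and of no lower bound above $r$. Continuous near-best approximation from general sets has been studied by Kainen, K\r{u}rkov\'a and Vogt \cite{KKV} and by Tsar'kov \cite{Ts}, with emphasis on small tolerances. Here any finite factor is allowed, and the output may lie in a larger set.

Let $\Mp$ be the space of pure $m\times n$ quaternion matrices, and let $\V_R\subset\Mp$ consist of those of rank at most $R$. Let $d_2(\q A)$ be the spectral distance from $\q A$ to $\V_r$, and let $e_F(\q A)$ be the Frobenius error of the rank-$r$ truncated QSVD.

\begin{theorem}\label{main}
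Let $r\geq2$ and $\min\{m,n\}\geq26r$. Consider continuous maps $\Phi:\Mp\to\V_R$, and bounds that hold for all $\q A\in\Mp$ with some finite constant $C$, which may depend on $m,n,r$.
\begin{enumerate}[(1)]
\item The bound $\|\q A-\Phi(\q A)\|_F\leq C\,d_F(\q A)$ can be achieved if and only if $R\geq2r-1$.
\item The bound $\|\q A-\Phi(\q A)\|_F\leq C\,e_F(\q A)$ can be achieved if and only if $R\geq2r$.
\item If $r\leq R<2\lfloor4r/5\rfloor$, the largest $\gamma\in(0,1]$ for which the bound
$\|\q A-\Phi(\q A)\|_2\leq C\|\q A\|_2^{1-\gamma}d_2(\q A)^\gamma$ can be achieved is $\gamma=1/2$.
\end{enumerate}
\end{theorem}

Thus $4r$ can be lowered to $2r-1$ and no further. Part (3) includes the original output rank $R=r$ for every $r\geq3$. The lower bounds also apply to methods that choose among $K$ continuous candidates, provided $\min\{m,n\}\geq26Kr$.

The topological tools we use are classical. Bounding the number of branches of an algorithm by cup products is an idea of Smale \cite{Sm}, based on the Schwarz genus. Borsuk--Ulam theorems for orthonormal frames appear in \cite{FH,BK}, and the characteristic class used below is of the kind used in \cite{BK}. Our contributions are the pure matrices to which these tools are applied and the algorithm that meets the resulting bound.

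Section \ref{sec:pre} collects preliminaries on quaternion matrices and frames. Section \ref{sec:low} proves the lower bounds. Section \ref{sec:up} gives the algorithms and completes the proof of Theorem \ref{main}. Section \ref{sec:con} concludes, and two lemmas are proved in the Appendix.

\section{Mathematical Preliminaries}\label{sec:pre}

\subsection{Quaternion Matrices}

Boldface letters denote quaternion quantities, with $\qi\qj=\qk$, $\qj\qk=\qi$ and $\qk\qi=\qj$. If pure quaternions are regarded as vectors in $\R^3$, then
\begin{equation}\label{triple}
\re(\q a\q b\q c)=-\det(\q a,\q b,\q c).
\end{equation}
The rank of a quaternion matrix is the dimension of the right span of its columns. Every quaternion matrix has a QSVD with real singular values $\sigma_1\geq\sigma_2\geq\cdots\geq0$ \cite{Zhang}, and the Eckart--Young theorem holds as in the complex case. In particular, for pure $\q A$,
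\[
\sigma_{r+1}\leq d_2(\q A)\leq d_F(\q A),\qquad \sigma_{r+1}\leq e_F(\q A)\leq d_F(\q A).
\]

For $\q U=U_0+U_1\qi+U_2\qj+U_3\qk\in\Hq^{m\times r}$, write $[\q U]=(U_0,U_1,U_2,U_3)\in\R^{m\times4r}$. Then
\begin{equation}\label{real}
\re(\q U\q V^*)=[\q U][\q V]^T,\qquad
\|\re(\q X)\|_2\leq\|\q X\|_2,\qquad
\|[\q U]\|_2\leq\|\q U\|_2\leq2\|[\q U]\|_2 .
\end{equation}
The first relation is a direct expansion, and the second follows by testing on real vectors. Applying both to $\q U\q U^*$ gives $\|[\q U]\|_2\leq\|\q U\|_2$. Finally, $\q U=[\q U](I,\qi I,\qj I,\qk I)^T$, and the last factor has norm 2.

If $\Lambda$ is real and diagonal, then $[\q U\Lambda]=[\q U](I_4\otimes\Lambda)$. If $\q O\in\Hq^{r\times r}$ is unitary, there is a real orthogonal $O$ such that $[\q U\q O]=[\q U]O$ for all $\q U$.

For a real symmetric matrix $T$, we write $T=T_+-T_-$, where $T_\pm\succeq0$ and $T_+T_-=0$. Both parts depend continuously on $T$. Comparing eigenvalues gives
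\begin{equation}\label{parts}
(I-T_+)^2\preceq(I-T)^2,\qquad (I-T_-)^2\preceq(I+T)^2.
\end{equation}

\subsection{Branches and Manifolds of Frames}

\begin{definition}
A map has at most $K$ branches if its domain is a union of $K$ subsets such that its restriction to each of them is continuous.
\end{definition}

No regularity of the subsets is assumed. The definition covers any rule that selects one of $K$ continuous candidates. It also covers any decision tree with $K$ leaves that evaluates a continuous formula at each leaf.

Let $\mathrm{St}(\ell,p)$ be the manifold of orthonormal frames $z=(z_1,\dots,z_p)$ in $\R^\ell$. The group $\{\pm1\}^p$ acts on it by $\epsilon z=(\epsilon_1z_1,\dots,\epsilon_pz_p)$. The following Borsuk--Ulam type lemma is proved in the Appendix.

\begin{lemma}\label{bu}
For $1\leq a<b\leq p$, let $f_{ab}:\mathrm{St}(\ell,p)\to\R^{12}$ satisfy $f_{ab}(\epsilon z)=\epsilon_a\epsilon_bf_{ab}(z)$. Suppose that $\mathrm{St}(\ell,p)$ is a union of $K$ invariant subsets, and that the restriction of every $f_{ab}$ to each of them is continuous. If $\ell\geq12K(p-1)+p$, then the maps $f_{ab}$ have a common zero.
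\end{lemma}

\section{Lower Bounds on the Output Rank}\label{sec:low}

The examples are direct sums of the blocks
\begin{equation}\label{blocks}
\q B_0=\begin{pmatrix}\qi&0\\0&0\end{pmatrix},\qquad
\q B(s)=\begin{pmatrix}s\qi&\qj\\\qk&0\end{pmatrix}\quad(s\geq1),
\end{equation}
which have ranks 1 and 2. We first show that a single block has no close pure approximation of lower rank.

\begin{lemma}\label{rigid}
Let $\q B$ be one of the blocks \eqref{blocks}. If $\q Y$ is pure and $\|\q Y-\q B\|_F<1$, then $\rank(\q Y)\geq\rank(\q B)$.
\end{lemma}

\begin{proof}
For $\q B_0$, it suffices to note that $\q Y\neq0$. For $\q B(s)$, the entries $\q y_{11},\q y_{12},\q y_{21}$ form a real 3-by-3 matrix at distance less than 1 from $\diag(s,1,1)$. They are therefore linearly independent over $\R$. If $\q Y$ had rank 1, then
\[
\q y_{22}=\q y_{21}\q y_{11}^{-1}\q y_{12}=-\q y_{21}\q y_{11}\q y_{12}/|\q y_{11}|^2 .
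\]
By \eqref{triple}, this has nonzero real part, a contradiction.
\end{proof}

Direct sums behave differently. In the first family below, the unwanted real part of each block $\q B(s)$ is cancelled by a weak coupling to the preceding block.

\begin{lemma}\label{families}
Let $0<t\leq1$.
\begin{enumerate}[(1)]
\item For $r\geq2$, the matrix
\[
\q D_t=\diag\big(\q B_0,\q B(t^{-2}),\q B(t^{-4}),\dots,\q B(t^{-2(r-1)})\big)
\]
has rank $2r-1$, and is within Frobenius distance $2\sqrt r\,t$ of a pure matrix of rank $r$.
\item Let $\q G_{p,t}$ be the direct sum of $p$ copies of $\q B(1/t)$. It has rank $2p$, and $1/t\leq\|\q G_{p,t}\|_2\leq2/t$. It is within Frobenius distance $\sqrt p\,t$ of a matrix of rank $p$, and within $\sqrt{3p}\,t$ of a pure matrix of rank at most $\lceil5p/4\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $\Lambda=\diag(1,t^{-2},\dots,t^{-2(r-1)})$, and define the $(r-1)\times r$ matrices $S=(0,I_{r-1})$ and $T=t(I_{r-1},0)$. After deleting the zero row and column and permuting, $\q D_t$ becomes
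$\left(\begin{smallmatrix}\Lambda\qi&S^T\qj\\S\qk&0\end{smallmatrix}\right)$. Consider
\[
\q Y=\begin{pmatrix}\Lambda\qi&S^T\qj+T^T\qk\\S\qk+T\qj&\q Z\end{pmatrix},\qquad
\q Z=(S\qk+T\qj)(\Lambda\qi)^{-1}(S^T\qj+T^T\qk).
\]
The Schur complement of $\Lambda\qi$ is zero, so $\rank(\q Y)=r$. We have
\[
\qk\qi^{-1}\qj=1,\qquad \qj\qi^{-1}\qk=-1,\qquad \qk\qi^{-1}\qk=\qj\qi^{-1}\qj=-\qi .
\]
Hence
\[
\q Z=S\Lambda^{-1}S^T-T\Lambda^{-1}T^T-(S\Lambda^{-1}T^T+T\Lambda^{-1}S^T)\qi .
\]
Both $S\Lambda^{-1}S^T$ and $T\Lambda^{-1}T^T$ equal $\diag(t^2,t^4,\dots,t^{2(r-1)})$, so $\q Y$ is pure. The matrix $S\Lambda^{-1}T^T$ is supported on the first superdiagonal, and its entries have modulus at most $t$. The squared distance is therefore $2\|T\|_F^2+\|\q Z\|_F^2\leq4(r-1)t^2$.

(2) The rank and the norm bounds are immediate. After a permutation, $\q G_{p,t}$ becomes
$\left(\begin{smallmatrix}t^{-1}\qi I_p&\qj I_p\\\qk I_p&0\end{smallmatrix}\right)$.
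Replacing the zero block by $tI_p$ gives a matrix of rank $p$ at distance $\sqrt p\,t$.

Now divide the $p$ indices into $\lceil p/4\rceil$ groups of size at most 4. For a group of size $g$, let $\q u$ consist of the first $g$ entries of $(1,\qi,\qj,\qk)^T$, and replace the corresponding $tI_g$ by $t(I_g-\q u\q u^*)$. Each replacement adds at most 1 to the rank. The new block is pure, and its squared Frobenius norm is $g(g-1)t^2\leq3gt^2$. Summing over the groups proves the claim.
\end{proof}

We next embed these matrices in such a way that the given method fails to couple the blocks.

\begin{theorem}\label{lower}
Let $r\geq2$, $K\geq1$, $\min\{m,n\}\geq26Kr$ and $0<t\leq1$. Let $\Phi:\Mp\to\V_R$ have at most $K$ branches. In each case below there is $\q A\in\Mp$ with $\|\q A-\Phi(\q A)\|_2\geq1/2$ and with the stated properties.
\begin{enumerate}[(1)]
\item If $R\leq2r-2$: $d_F(\q A)\leq2\sqrt r\,t$.
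\item If $R\leq2r-1$: $e_F(\q A)\leq\sqrt r\,t$.
\item If $R<2\lfloor4r/5\rfloor$: $d_F(\q A)\leq2\sqrt r\,t$ and $1/t\leq\|\q A\|_2\leq2/t$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the three cases, let $\q D$ be $\q D_t$, $\q G_{r,t}$ and $\q G_{\lfloor4r/5\rfloor,t}$, respectively. Then $\rank(\q D)>R$, and $\q D=\diag(\q C_1,\dots,\q C_p)$ with $p\leq r$ blocks of the form \eqref{blocks}. In the third case, $\lceil5p/4\rceil\leq r$.

Put $\ell=12K(p-1)+p$, so that $2\ell\leq\min\{m,n\}$. For $z\in\mathrm{St}(\ell,p)$, let $Z_a=I_2\otimes z_a$. The real matrix $Z=(Z_1,\dots,Z_p)$ has orthonormal columns. Let $\q A(z)$ be the matrix
\[
Z\q DZ^T=\sum_{a=1}^pZ_a\q C_aZ_a^T,
\]
padded with zeros to size $m\times n$. This embedding preserves purity, rank and both norms. By Lemma \ref{families}, every $\q A(z)$ has the properties listed in the corresponding case.

Let $\q Y(z)$ be the leading $2\ell\times2\ell$ submatrix of $\Phi(\q A(z))$, and put
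\[
f_{ab}(z)=Z_a^T\q Y(z)Z_b\qquad(a<b).
\]
This is a pure 2-by-2 matrix, that is, a vector in $\R^{12}$. Since $\q A(\epsilon z)=\q A(z)$, we have $f_{ab}(\epsilon z)=\epsilon_a\epsilon_bf_{ab}(z)$, and the branches of $\Phi$ pull back to invariant subsets. Lemma \ref{bu} gives a frame $z$ for which $Z^T\q Y(z)Z$ is block lower triangular.

Suppose that $\|\q A(z)-\Phi(\q A(z))\|_2<1/2$. Then each diagonal block $Z_a^T\q Y(z)Z_a$ is pure and at Frobenius distance less than 1 from $\q C_a$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. By Lemma \ref{rigid},
\[
R\geq\rank(Z^T\q Y(z)Z)\geq\sum_{a=1}^p\rank(\q C_a)=\rank(\q D),
\]
a contradiction.
\end{proof}

The iterations in \cite{SDN} use the truncated QSVD, which is discontinuous at ties between singular values, so Theorem \ref{lower} does not apply to them directly. The same example covers them by a simpler argument.

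\begin{corollary}
Let $r\geq2$, $R\leq2r-2$ and $\q A=\q D_t\in\Hq^{2r\times2r}$. Consider any iteration that starts from $\q A$ and uses only real linear combinations, deletion of real parts, and truncated QSVDs with ties resolved block by block. Every accumulation point $\q Y\in\V_R$ satisfies $\|\q A-\q Y\|_F\geq1$, although $d_F(\q A)\leq2\sqrt r\,t$.
\end{corollary}

\begin{proof}
A block diagonal matrix has a QSVD assembled from those of its blocks. Thus all iterates are block diagonal, and so is $\q Y$. If the distance were less than 1, Lemma \ref{rigid} would give $\rank(\q Y)\geq2r-1$.
\end{proof}

With this tie rule, the corollary applies to the alternating projections of \cite{SDN}, with or without a Douglas--Rachford initialization started at $\q A$.

\section{Continuous Approximation Algorithms}\label{sec:up}

Throughout this section, $1\leq r<\min\{m,n\}$. All our algorithms return $\q A$ when $\sigma_{r+1}=0$. Assume therefore that $\q A$ is pure and $\delta:=\sigma_{r+1}>0$. Let $\q U_r\Sigma\q V_r^*$ be a rank-$r$ truncated QSVD of $\q A$, and put
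\begin{equation}\label{soft}
\begin{gathered}
\q U=\q U_r(\Sigma-\delta I)^{1/2},\qquad \q V=\q V_r(\Sigma-\delta I)^{1/2},\\
\q X=\q U\q V^*,\qquad P=[\q U],\qquad Q=[\q V].
\end{gathered}
\end{equation}
The matrix $\q X$ is the usual soft thresholding of $\q A$. Since $PQ^T=\re(\q X-\q A)$, we have
\begin{equation}\label{softerr}
\|\q A-\q X\|_2=\delta,\qquad \|\q A-\q X\|_F\leq\sqrt{r+1}\,e_F(\q A),\qquad \|PQ^T\|_2\leq\delta .
\end{equation}

The factors in \eqref{soft} are not unique, so the constructions must respect changes of basis. We call a construction \emph{equivariant} if it has the following property for every orthogonal $O\in\R^{4r\times4r}$. When each input factor $P$ is replaced by $PO$ and each symmetric input $W$ by $O^TWO$, the outputs change by the same rules.

The first lemma removes a small real part at the cost of $r$ further units of rank.

\begin{lemma}\label{balance}
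Let $P\in\R^{m\times4r}$ and $Q\in\R^{n\times4r}$ be arbitrary, and let $\mu>0$ satisfy $\mu\geq\|PQ^T\|_2$. Define
\[
S=\big(Q^TQ/\mu+(I+P^TP/\mu)^{-1}\big)^{1/2},\qquad [\hat{\q U}]=PS,\qquad[\hat{\q V}]=QS^{-1}.
\]
These factors are continuous and equivariant. The matrix $\q E(P,Q,\mu):=\hat{\q U}\hat{\q V}^*$ has real part $PQ^T$, spectral norm at most $6\mu$, and rank at most $r$. If columns $r,2r,3r,4r$ of both $P$ and $Q$ vanish, its rank is at most $r-1$.
\end{lemma}

\begin{proof}
The matrix $S$ is positive definite. Continuity, equivariance, the real part and the rank bound $r$ follow from the formulas. Moreover,
\[
PS^2P^T=(PQ^T)(PQ^T)^T/\mu+P(I+P^TP/\mu)^{-1}P^T\preceq2\mu I,
\]
and $Q^TQ\preceq\mu S^2$ gives $\|QS^{-1}\|_2^2\leq\mu$. By \eqref{real}, $\|\hat{\q U}\hat{\q V}^*\|_2\leq4\sqrt2\,\mu\leq6\mu$.

If $Px=0$ and $Qx=0$, then $Sx=x$, and so $PSx=0$. Under the last hypothesis, the last column of $\hat{\q U}$ is therefore zero.
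\end{proof}

Thus $\q X-\q E(P,Q,\delta)$ is pure and has rank at most $2r$. To save one more unit, we use the fact that the factors of a pure matrix have orthogonal real row spaces, by \eqref{real}. The projector that separates these row spaces may jump as the matrix varies. We replace it by the solution of a convex problem.

\begin{lemma}\label{separate}
For $P,Q$ as in \eqref{soft}, let $h(M)=\max\{\|PMP^T\|_2,\|Q(I-M)Q^T\|_2\}$. The problem
\begin{equation}\label{sdp}
\min_{0\preceq M\preceq I}\ h(M)+\frac{\delta^2}{4r\sigma_r}\|M\|_F^2
\end{equation}
has a unique solution $M$, which is continuous and equivariant in $(P,Q,\delta,\sigma_r)$. It satisfies
\[
\eta^2:=h(M)\leq\min\{2\delta,\ 10\,d_2(\q A)^2/\sigma_r\}.
\]
\end{lemma}

\begin{proof}
The objective is jointly continuous and strictly convex in $M$, and the feasible set is fixed, compact and convex. This gives uniqueness and continuity. Equivariance follows from uniqueness.

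Write $\varepsilon=d_2(\q A)\geq\delta$. The second term in \eqref{sdp} is at most $\delta^2/\sigma_r\leq\min\{\delta,\varepsilon^2/\sigma_r\}$. It suffices to show that the minimum of $h$ is at most $\min\{\delta,9\varepsilon^2/\sigma_r\}$.

The matrix $M_1=(I+P^TP/\delta)^{-1}$ satisfies $PM_1P^T\preceq\delta I$ and $I-M_1\preceq P^TP/\delta$. By \eqref{softerr}, $h(M_1)\leq\delta$. If $\sigma_r<2\varepsilon$, then $\delta\leq2\varepsilon^2/\sigma_r$ and we are done.

Assume $\sigma_r\geq2\varepsilon$, and choose $\q Y=\q A+\q N\in\V_r$ with $\|\q N\|_2=\varepsilon$. The matrix
\[
\q C=\q U_r^*\q Y\q V_r=\Sigma^{1/2}\big(I+\Sigma^{-1/2}\q U_r^*\q N\q V_r\Sigma^{-1/2}\big)\Sigma^{1/2}
\]
is invertible, and $\|\q C^{-1}\Sigma^{1/2}\|_2\leq2/\sqrt{\sigma_r}$. Since $\rank(\q Y)\leq r$, we have $\q Y=\q Y\q V_r\q C^{-1}\q U_r^*\q Y$. Hence $\q Y=\q U_\circ\q V_\circ^*$, where
\begin{align*}
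\q U_\circ&=\q Y\q V_r\q C^{-1}\Sigma^{1/2}=\q U_r\Sigma^{1/2}+(I-\q U_r\q U_r^*)\q N\q V_r\q C^{-1}\Sigma^{1/2},\\
\q V_\circ&=\q Y^*\q U_r\Sigma^{-1/2}=\q V_r\Sigma^{1/2}+\q N^*\q U_r\Sigma^{-1/2}.
\end{align*}
Also, $\|\Sigma^{1/2}-(\Sigma-\delta I)^{1/2}\|_2\leq\delta/\sqrt{\sigma_r}$. So both $\|\q U-\q U_\circ\|_2$ and $\|\q V-\q V_\circ\|_2$ are at most $3\varepsilon/\sqrt{\sigma_r}$.

Let $M_2$ be the orthogonal projector onto $\ker[\q U_\circ]$. Purity gives $[\q V_\circ][\q U_\circ]^T=0$, so $[\q V_\circ](I-M_2)=0$. Therefore
\[
PM_2=[\q U-\q U_\circ]M_2,\qquad Q(I-M_2)=[\q V-\q V_\circ](I-M_2).
\]
By \eqref{real}, $h(M_2)\leq9\varepsilon^2/\sigma_r$.
\end{proof}

A change of size $\eta$ in the $a$th columns of $\q U$ and $\q V$ can change $\q X$ by about $\eta\sqrt{\sigma_a}$. Lemma \ref{separate} shows that this is acceptable when $\sigma_a$ is comparable to $\sigma_r$. The next lemma perturbs mainly those columns, and expresses the remaining real part through the other columns. The division is made by a weight $W$, which varies continuously when singular values cross. The formulas and the proof are in the Appendix.

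\begin{lemma}\label{transfer}
Let $P\in\R^{m\times4r}$ and $Q\in\R^{n\times4r}$. Let $M,W$ be symmetric with $0\preceq M\preceq I$ and $0\preceq W\preceq I$. Suppose that $\|PMP^T\|_2\leq\eta^2$ and $\|Q(I-M)Q^T\|_2\leq\eta^2$. There are factors $P_1,P_2\in\R^{m\times4r}$ and $Q_1,Q_2\in\R^{n\times4r}$, continuous and equivariant in $(P,Q,M,W)$, such that
\begin{enumerate}[(1)]
\item $P_1Q_1^T=P_2Q_2^T$;
\item $P_2$ and $Q_2$ vanish on $\ker W$;
\item $P_1=P-L(I-W)$ and $Q_1=Q-L'(I-W)$, with $\|L\|_2,\|L'\|_2\leq820\eta$.
\end{enumerate}
\end{lemma}

Algorithm \ref{alg} combines the three lemmas.

\begin{algorithm}[!h]
\caption{Continuous pure approximation of rank at most $2r-1$}\label{alg}
\textbf{Input:} A pure matrix $\q A\in\Hq^{m\times n}$ and an integer $1\leq r<\min\{m,n\}$.\\
1: If $\sigma_{r+1}=0$, return $\q A$. Otherwise form $P,Q$ by \eqref{soft}.\\
2: Solve \eqref{sdp} for $M$, and set $W=I_4\otimes(I-\sigma_r\Sigma^{-1})$.\\
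3: Form $P_1,Q_1,P_2,Q_2$ by Lemma \ref{transfer}.\\
4: Set $\tilde{\q X}=\tilde{\q U}\tilde{\q V}^*$, where $[\tilde{\q U}]=P_1$ and $[\tilde{\q V}]=Q_1$.\\
5: Set $\mu=\delta+\|P_2Q_2^T\|_2$.\\
\textbf{Output:} $\Phi(\q A)=\tilde{\q X}-\q E(P_2,Q_2,\mu)$.
\end{algorithm}

\begin{theorem}\label{upper}
Let $1\leq r<\min\{m,n\}$.
\begin{enumerate}[(1)]
\item Algorithm \ref{alg} defines a continuous map $\Phi:\Mp\to\V_{2r-1}$. For an absolute constant $C$,
\[
\|\q A-\Phi(\q A)\|_2\leq C\,d_2(\q A),\qquad\|\q A-\Phi(\q A)\|_F\leq C\sqrt r\,d_F(\q A).
\]
\item There is a continuous map $\Psi:\Mp\to\V_{2r}$ with
\[
\|\q A-\Psi(\q A)\|_2\leq7\sigma_{r+1},\qquad\|\q A-\Psi(\q A)\|_F\leq8\sqrt r\,e_F(\q A).
\]
\item There is a continuous map $\Xi:\Mp\to\V_r$ with $\|\q A-\Xi(\q A)\|_2\leq45\sqrt{\sigma_1\sigma_{r+1}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the rank and error bounds for $\delta>0$, and treat continuity at the end.

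First, consider Algorithm \ref{alg}. Since $\re(\tilde{\q X})=P_1Q_1^T=P_2Q_2^T$, the output is pure. The last diagonal entry of $I-\sigma_r\Sigma^{-1}$ is zero, so columns $r,2r,3r,4r$ of $P_2$ and $Q_2$ vanish. By Lemma \ref{balance}, the output has rank at most $r+(r-1)$.

By Lemma \ref{transfer} and \eqref{real},
\[
\tilde{\q U}=\q U-\sigma_r\q L\Sigma^{-1},\qquad\tilde{\q V}=\q V-\sigma_r\q L'\Sigma^{-1},\qquad\|\q L\|_2,\|\q L'\|_2\leq c\eta,
\]
where $c=1640$. The matrices $\sigma_r\q U\Sigma^{-1}$ and $\sigma_r\q V\Sigma^{-1}$ have spectral norm at most $\sqrt{\sigma_r}$. Hence Lemma \ref{separate} gives
\[
\|\tilde{\q X}-\q X\|_2\leq2c\eta\sqrt{\sigma_r}+c^2\eta^2\leq(2\sqrt{10}\,c+2c^2)\,d_2(\q A).
\]
By \eqref{softerr}, $\mu\leq2\delta+\|\tilde{\q X}-\q X\|_2$. It follows that
\[
\|\Phi(\q A)-\q X\|_2\leq\|\tilde{\q X}-\q X\|_2+6\mu\leq C'd_2(\q A)
\]
for an absolute constant $C'$. The matrix $\Phi(\q A)-\q X$ has rank at most $3r$, so its Frobenius norm is at most $\sqrt{3r}\,C'd_2(\q A)$. Together with \eqref{softerr}, this proves both bounds in (1).

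Second, set $\Psi(\q A)=\q X-\q E(P,Q,\delta)$. This matrix is pure and has rank at most $2r$. The correction has rank at most $r$ and spectral norm at most $6\delta$. The bounds in (2) follow from \eqref{softerr}, because $\sqrt{r+1}+6\sqrt r\leq8\sqrt r$.

Third, put $T=I-2M$, and set $\Xi(\q A)=\check{\q U}\check{\q V}^*$, where $[\check{\q U}]=PT_+$ and $[\check{\q V}]=QT_-$. This matrix is pure because $T_+T_-=0$. By \eqref{parts},
\[
\|P(I-T_+)\|_2\leq2\|PM\|_2\leq2\eta,\qquad\|Q(I-T_-)\|_2\leq2\|Q(I-M)\|_2\leq2\eta.
\]
Each quaternion factor thus changes by at most $4\eta$. Since $\eta^2\leq2\delta$,
\[
\|\q A-\Xi(\q A)\|_2\leq\delta+8\eta\sqrt{\sigma_1}+16\eta^2\leq45\sqrt{\sigma_1\delta}.
\]

Next, we check that the three maps do not depend on the chosen QSVD. The columns of $\q U,\q V$ with $\sigma_a=\delta$ are zero. Another QSVD therefore replaces $(\q U,\q V)$ by $(\q U\q O,\q V\q O)$, where $\q O$ is unitary and commutes with $\Sigma$. The corresponding real orthogonal matrix commutes with $W$. By equivariance, every quaternion factor constructed above is multiplied on the right by $\q O$, and the products are unchanged.

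Finally, let $\q A_k\to\q A$. Suppose that $\sigma_{r+1}(\q A)>0$. By compactness, every subsequence has a further subsequence along which the chosen QSVDs converge to a QSVD of $\q A$. All later steps are continuous, so along it the outputs converge to the output at $\q A$. Hence the whole sequence of outputs converges. If instead $\sigma_{r+1}(\q A)=0$, then $\q A\in\V_r$, and the error bounds show that the outputs converge to $\q A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The existence statements follow from Theorem \ref{upper} and $\sigma_{r+1}\leq d_2(\q A)$. For the converses, apply Theorem \ref{lower} with $K=1$ and let $t\to0$. The error stays at least $1/2$, while the proposed bounds tend to zero. In part (3), the proposed bound is $O(t^{2\gamma-1})$, which tends to zero when $\gamma>1/2$.
\end{proof}

For fixed $r$, the two theorems also determine the order of the number of branches needed below the threshold.

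\begin{corollary}\label{branches}
Let $r\geq2$, $r\leq R\leq2r-2$ and $m=n\geq26r$. Let $K$ be the least number of branches of a map $\Mp\to\V_R$ whose Frobenius error is bounded by a constant multiple of $d_F$. Then
\[
\frac{n}{26r}<K\leq16rn .
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem \ref{lower}(1). For the upper bound we use two standard facts \cite{vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. Also, a semialgebraic map becomes continuous after a semialgebraic subset of smaller dimension is removed from its domain.

The first fact gives a semialgebraic nearest point map $\pi:\V_{2r-1}\to\V_r$ in the Frobenius norm. Applying the second fact repeatedly shows that $\pi$ has at most $1+\dim\V_{2r-1}$ branches. Counting the entries in a rank factorization gives $\dim\V_{2r-1}\leq8(2r-1)n$. With $\Phi$ from Algorithm \ref{alg}, the map $\pi\circ\Phi$ therefore has at most $16rn$ branches. Its error is at most $2\|\q A-\Phi(\q A)\|_F+d_F(\q A)$.
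\end{proof}

\section{Conclusion}\label{sec:con}

For $r\geq2$ and $\min\{m,n\}\geq26r$, the least output rank at which a continuous method can approximate the pure rank-$r$ optimum within a constant factor is $2r-1$. The least rank at which it can compete with the truncated QSVD is $2r$. For square matrices and fixed $r$, any output rank from $r$ to $2r-2$ requires a number of branches proportional to the matrix size.

The constant proved for Algorithm \ref{alg} is large and has not been optimized. The map $\Psi$ uses one more unit of rank, and has a simpler formula and a small constant. We have not proved Lipschitz bounds for these maps, and we have not determined the best error exponent for $2\lfloor4r/5\rfloor\leq R\leq2r-2$.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{bu}.}
There is nothing to prove for $p=1$, so let $p\geq2$. We use cohomology with coefficients in $\mathbb Z_2$ and the basic properties of Stiefel--Whitney classes \cite{MS}.

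The quotient $\mathcal F=\mathrm{St}(\ell,p)/\{\pm1\}^p$ is the manifold of ordered $p$-tuples of mutually orthogonal lines. Let $\lambda_a$ be the bundle given by the $a$th line, and let $x_a=w_1(\lambda_a)$. Choosing the lines one at a time presents $\mathcal F$ as an iterated projective bundle with fibers $\R\mathrm P^{\ell-a}$, $a=1,\dots,p$. By the Leray--Hirsch theorem \cite[Theorem 4D.1]{Ha}, the monomials
\begin{equation}\label{basis}
x_1^{k_1}\cdots x_p^{k_p},\qquad0\leq k_a\leq\ell-a,
\end{equation}
form a basis of $H^*(\mathcal F)$.

The maps $f_{ab}$ define a possibly discontinuous section $s$ of the bundle
$\mathcal E=\bigoplus_{a<b}(\lambda_a\otimes\lambda_b)^{\oplus12}$. Its top Stiefel--Whitney class is
\[
\omega=\prod_{a<b}(x_a+x_b)^{12}.
\]
As a polynomial, $\omega^K$ is nonzero and has degree $12K(p-1)\leq\ell-p$ in each variable. It is thus a nontrivial combination of the basis elements \eqref{basis}. Hence $\omega^K\neq0$ in $H^*(\mathcal F)$.

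Suppose that $s$ has no zero, and fix a Euclidean metric on $\mathcal E$. Let $\mathcal S\subset\mathcal F$ be the image of one of the $K$ invariant subsets, so that $s|_{\mathcal S}$ is continuous. For $y\in\mathcal S$, choose a global continuous section $s_y$ with $s_y(y)=s(y)$. Then choose an open neighborhood $\mathcal O_y$ of $y$ such that $\langle s_y,s\rangle>0$ on $\mathcal O_y\cap\mathcal S$. A partition of unity on $\bigcup_y\mathcal O_y$ combines the $s_y$ into a continuous section whose inner product with $s$ is positive on $\mathcal S$. This section has no zero on an open neighborhood of $\mathcal S$, so $\omega$ restricts to zero on that neighborhood.

Thus $\mathcal F$ is covered by $K$ open sets on each of which $\omega$ vanishes. Lift $\omega$ to a class relative to each of these sets. The product of the lifts lies in $H^*(\mathcal F,\mathcal F)=0$. Hence $\omega^K=0$, a contradiction. \qed

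\vspace{3mm}
\noindent{\bf Proof of Lemma \ref{transfer}.}
Put $N=I-M$ and $T=N-M$. Define
\[
\Gamma=\begin{pmatrix}T&2(MN)^{1/2}\\2(MN)^{1/2}&-T\end{pmatrix},\qquad
E=\begin{pmatrix}I&0\\0&W\end{pmatrix},\qquad
G=\begin{pmatrix}M^{1/2}\\-N^{1/2}\end{pmatrix}.
\]
Here $\Gamma$ is the classical Halmos dilation of $T$. We have $G^TG=I$ and $\Gamma=I-2GG^T$, so $\Gamma$ is orthogonal. The symmetric matrices $H=E\Gamma E$ and $J=WTW$ have norm at most 1. Set
\[
F=\begin{pmatrix}I\\J_-\end{pmatrix},\qquad F'=\begin{pmatrix}I\\-J_+\end{pmatrix},
\]
\[
\Theta=F^TH_+F+I-W,\qquad\Theta'=F'^TH_-F'+I-W .
\]

First, we prove that
\begin{equation}\label{coercive}
\Theta\succeq I/289,\qquad\Theta'\succeq I/289 .
\end{equation}
Let $x$ be a unit vector, $\theta=(x^T\Theta x)^{1/2}$ and $v=Fx$. Since $H_+$ and $I-W$ lie between $0$ and $I$,
\[
\|v\|\leq\sqrt2,\qquad\|H_+v\|\leq\theta,\qquad\|(I-W)x\|\leq\theta .
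\]
Put $w=(I+H_-)^{-1}v$. Then $\|w\|\leq\sqrt2$ and $H_+w=H_+v$, so $v=H_+v+(I-H)w$. We also have the identity
\[
I-H=(I-\Gamma)E+(I-E)(I+\Gamma E).
\]
Let $y_1,y_2$ be the two halves of $H_+v$. Let $\xi=2G^TEw$, and let $\zeta$ be the second half of $(I+\Gamma E)w$. Then $\|\xi\|,\|\zeta\|\leq3$, and the two halves of $v$ are
\begin{equation}\label{halves}
x=y_1+M^{1/2}\xi,\qquad J_-x=y_2-N^{1/2}\xi+(I-W)\zeta .
\end{equation}
Put $\kappa=\xi^T(MN)^{1/2}\xi\geq0$. Taking the inner product of the second equation with $x$, and using the first, gives
\[
x^TJ_-x+\kappa=x^Ty_2-y_1^TN^{1/2}\xi+x^T(I-W)\zeta\leq7\theta .
\]
Since $(MN)^{1/2}\preceq I/2$, the first equation in \eqref{halves} also gives
\[
x^TNx\leq2\|y_1\|^2+2\|(MN)^{1/2}\xi\|^2\leq2\theta^2+\kappa .
\]
On the other hand, $J_-\succeq-WTW$ and $T=2N-I$. Hence
\[
x^TJ_-x\geq-x^TTx-2\theta=1-2x^TNx-2\theta .
\]
These three inequalities and $x^TJ_-x\geq0$ imply
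\[
1\leq x^TJ_-x+2\kappa+4\theta^2+2\theta\leq16\theta+4\theta^2 .
\]
Therefore $\theta\geq1/17$, which proves the bound on $\Theta$.

Interchanging $M$ and $N$ replaces $J$ by $-J$ and $H$ by $-\Omega H\Omega$, where $\Omega=\diag(I,-I)$. It therefore replaces $H_+$ by $\Omega H_-\Omega$ and $F$ by $\Omega F'$, and so turns $\Theta$ into $\Theta'$. This completes the proof of \eqref{coercive}.

Second, we construct the factors. Define
\[
L=(P,0)(I-H_+)F\Theta^{-1},\qquad L'=(Q,0)(I-H_-)F'\Theta'^{-1},
\]
\[
(P_a,P_b)=\big((P,0)+LF^T\big)H_+,\qquad(Q_a,Q_b)=\big((Q,0)+L'F'^T\big)H_-,
\]
where each block has $4r$ columns. Then put
\begin{align*}
P_1&=P_a+P_bJ_-,& Q_1&=Q_a-Q_bJ_+,\\
P_2&=P_b+P_aJ_+,& Q_2&=Q_aJ_--Q_b .
\end{align*}
By \eqref{coercive}, all these matrices depend continuously on the data. They are equivariant because square roots, inverses, and positive and negative parts commute with orthogonal conjugation.

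Third, we verify the three properties. Since $H_+H_-=0$, we have $P_aQ_a^T=-P_bQ_b^T$. Together with $J_+J_-=J_-J_+=0$, this gives
\[
P_1Q_1^T=-P_bQ_b^T-P_aJ_+Q_b^T+P_bJ_-Q_a^T=P_2Q_2^T,
\]
which is (1).

If $Wx=0$, then $Jx=0$ and $H\binom0x=0$. Thus $J_\pm x=0$ and $H_\pm\binom0x=0$. It follows that $P_bx=0$ and $Q_bx=0$, and this proves (2).

Finally,
\[
P_1=(P_a,P_b)F=(P,0)H_+F+L\Theta-L(I-W)=P-L(I-W),
\]
and in the same way $Q_1=Q-L'(I-W)$. Moreover,
\begin{align*}
(P,0)(I-H)&=2PM^{1/2}\,(M^{1/2},-N^{1/2})\,E,\\
(Q,0)(I+H)&=2QN^{1/2}\,(N^{1/2},M^{1/2})\,E,
\end{align*}
and both matrices have norm at most $2\eta$. By \eqref{parts}, \eqref{coercive} and $\|F\|_2,\|F'\|_2\leq\sqrt2$, we obtain
\[
\|L\|_2,\|L'\|_2\leq2\sqrt2\cdot289\,\eta\leq820\eta .
\]
This proves (3). \qed

\end{document}
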